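# A Short Proof of the Soft-Vote Sensitivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ramesh Babu, and Milani showed that a histogram of softmax votes has $\ell_2$ sensitivity at most $\sqrt2\tanh(r/2\tau)$ under a Blowfish policy of reach $r$, where $\tau$ is the temperature. They also showed that this value is optimal. Their proof, like the alternatives we know, first bounds total variation and then converts to the Euclidean norm. We give a direct proof. The square roots of two neighboring votes are proportional up to relative error $\tanh(r/2\tau)$, and the bound follows by expanding one square and applying Pythagoras' theorem. The argument is self-contained and keeps the original hypotheses and constant.

## 1 Introduction

Private Evolution [7] builds differentially private synthetic data by letting private records vote on candidates and releasing the totals with Gaussian noise. The noise scale is proportional to the $\ell_2$ sensitivity of the totals. A Blowfish policy [4] lists the record substitutions that must be hidden, so a vote that reacts little to those substitutions needs little noise.

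Hu, Ramesh Babu, and Milani [5] design such a vote, `BF-Soft`. Their main theorem is the tight sensitivity bound $\sqrt2\tanh(r/2\tau)$, valid for any number of candidates. They write the $\ell_1$ distance between two votes as the expectation of a positive part, bound it by a chord, and maximize over a normalizing constant. A separate argument about zero-sum vectors then leads from $\ell_1$ to $\ell_2$.

Gaussian noise needs only the last of these norms. This raises a question: *can the Euclidean bound be proved without total variation?* It can, once each vote is replaced by its coordinatewise square root, which is a Euclidean unit vector. This note provides the following.

- *A direct proof of the bound.* It consists of one rescaling and one chain of inequalities (Section 4.1). We also verify tightness, so the whole theorem is proved here (Section 4.2).
- *Two by-products.* The same chain bounds the sensitivity of an $m\times m$ statistic whose diagonal is the histogram. It also shows that equality is impossible with three or more candidates (Section 4.3).

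Section 2 fixes notation, and Section 3 compares earlier proofs and credits the ingredients of this one.

## 2 Preliminaries

We use the setting of [5]: bounded replacement adjacency, with no public constraints on the database.

### 2.1 Policies and Sensitivity

Let $(\mathcal T,d)$ be a finite metric space. A database is a multiset of $n\ge1$ elements of $\mathcal T$.

**Definition 2.1 (Policy sensitivity and reach [4, 5]).** A policy $P$ is given by a graph $G=(\mathcal T,E)$. Write $D\sim_P D'$ if $D'$ results from $D$ by replacing one record $x$ with some $y$ such that $(x,y)\in E$. The sensitivity of a vector-valued statistic $f$ and the reach of $G$ are

$$
S_2(f,P)=\max_{D\sim_P D'}\|f(D)-f(D')\|_2,
\qquad
r_d(G)=\max_{(x,y)\in E}d(x,y).
$$

Both are $0$ if $E$ is empty. The threshold policy $P_\theta$ joins all pairs with $0<d(x,y)\le\theta$.

### 2.2 The Soft Vote

Fix candidates $c_1,\dots,c_m\in\mathcal T$ and a temperature $\tau>0$. The vote of a record $x$ and the histogram of a database $D$ are

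$$
v(x)_j=\frac{e^{-d(x,c_j)/\tau}}{Z(x)},
\qquad
Z(x)=\sum_{k=1}^m e^{-d(x,c_k)/\tau},
\qquad
H(D)=\sum_{x\in D}v(x).
$$

We treat one round of synthesis and omit the round index.

## 3 Related Work

The relevant results concern probability vectors $p,q$ whose log-ratios $\log(q_j/p_j)$ lie in an interval of length $s$.

*Bounds on total variation.* The analysis in [5] rests on the inequality $\|p-q\|_1\le2\tanh(s/4)$, which it attributes to Cohen and Fausti [1] and reproves by the chord argument. Reeb, Kastoryano, and Wolf [8, Proposition 7] had obtained it for general cones. They subtract from $p$ and $q$ a common lower bound built from the extreme ratios, and estimate the remaining mass by AM–GM.

*Reduction to two outcomes.* The shortest earlier argument we know appears, for example, in Wu and Xu [9, Lemma 1] and in Zou and Donz [10, Section 3.3]. It merges the coordinates where $q_j\ge p_j$ into one event and bounds the change in its odds. It then maximizes $e^su/(1+(e^s-1)u)-u$ over $u\in[0,1]$. Like the arguments above, it gives an $\ell_1$ bound. To reach the theorem of [5], one must still prove $\|z\|_2\le\|z\|_1/\sqrt2$ for zero-sum $z$.

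*Square roots of distributions.* The closest result to our argument is [8, Proposition 18]. For probability vectors it states that $1-F^2\le\tanh^2(s/4)$, where $F=\sum_j\sqrt{p_jq_j}$. This is a form of Kantorovich's inequality [6]. It yields the theorem when followed by the bound $\|p-q\|_1\le2\sqrt{1-F^2}$ (see [2]) and the zero-sum conversion.

We do not assume this estimate on $F$; it is derived in the second half of our chain. The rescaling used there is classical. It is the optimal step size of Richardson iteration, and it underlies Gustafson's operator angles [3]. The identity in the first half of the chain is the standard formula for the Hilbert–Schmidt distance between pure quantum states.

*What is simpler here.* Our contribution is the observation that these two elementary steps combine to give the sharp Euclidean bound at once. To our knowledge, the bound has not been proved this way before. The combination needs no total-variation lemma, no conversion between norms, no split of the coordinates by sign, and no maximization over a normalizer or an event probability.

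## 4 Sensitivity of the Soft Vote

We first bound the distance between two probability vectors (§4.1), then apply the bound to the vote (§4.2), and finally record what else the proof shows (§4.3).

### 4.1 A Euclidean Bound for Reweighting

**Lemma 4.1 (Euclidean distance under bounded reweighting).** *Let $p,q\in\mathbb R^m$ be probability vectors with $q_j=\kappa e^{2a_j}p_j$, where $\kappa>0$ and $|a_j|\le h$ for all $j$. Then*

$$\|p-q\|_2\le\sqrt2\tanh h.$$

*Proof.* Put $\alpha_j=\sqrt{p_j}$, $\beta_j=\sqrt{q_j}$, and $w_j=\alpha_je^{a_j}/\cosh h$. Then $\alpha$ and $\beta$ are unit vectors, and $w$ is a multiple of $\beta$. Since $e^{\pm h}/\cosh h=1\pm\tanh h$, we have $|\alpha_j-w_j|\le\alpha_j\tanh h$ for every $j$. Therefore

$$
\|p-q\|_2^2
\;\le\;\sum_{j,k}(\alpha_j\alpha_k-\beta_j\beta_k)^2
\;=\;2\bigl(1-\langle\alpha,\beta\rangle^2\bigr)
\;\le\;2\|\alpha-w\|_2^2
\;\le\;2\tanh^2h.
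\tag{1}
$$

The first step holds because the terms with $j=k$ already sum to $\|p-q\|_2^2$. The second expands the square. The third holds because, by Pythagoras, $1-\langle\alpha,\beta\rangle^2$ is the squared distance from $\alpha$ to the line spanned by $\beta$. The last sums the squares of the coordinate bounds. ∎

### 4.2 The Sensitivity Bound and Its Tightness

The next two statements are Corollary 5.5 and Proposition 5.6 of [5].

**Corollary 4.2 (Sensitivity of the soft-vote histogram).** *For every policy graph $G$, every candidate population, and every $\tau>0$,*

$$
S_2(H,P)\le\sqrt2\tanh\!\left(\frac{r_d(G)}{2\tau}\right).
$$

*In particular, $S_2(H,P_\theta)\le\sqrt2\tanh(\theta/2\tau)$.*

*Proof.* If $D'$ replaces $x$ with $y$ along an edge, then $H(D)-H(D')=v(x)-v(y)$. By the definition of the vote,

$$
v(y)_j=\frac{Z(x)}{Z(y)}\,e^{2a_j}\,v(x)_j,
\qquad
a_j=\frac{d(x,c_j)-d(y,c_j)}{2\tau}.
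$$

The triangle inequality gives $|a_j|\le d(x,y)/2\tau$. Apply Lemma 4.1 with $h=r_d(G)/2\tau$, or with $h=\theta/2\tau$ for $P_\theta$. ∎

For tightness we use the special case of the construction in [5] in which two candidates sit at the ends of a protected edge.

**Proposition 4.3 (Optimality of the constant).** *Let $\tau,\theta>0$ and $m\ge2$. Over finite domains $\mathcal T\subset\mathbb R$ and populations of $m$ candidates, the supremum of $S_2(H,P_\theta)$ is $\sqrt2\tanh(\theta/2\tau)$. It is attained when $m=2$.*

*Proof.* Corollary 4.2 gives the upper bound. For the lower bound, take $c_1=0$, $c_2=\theta$, and $c_k=kR$ for $3\le k\le m$, where $R>\theta$. Let $\mathcal T=\{c_1,\dots,c_m\}$. The only protected pair is $\{0,\theta\}$, so $S_2(H,P_\theta)=\|v(0)-v(\theta)\|_2$.

Put $g=e^{-\theta/\tau}$. For $m=2$ the two votes are $(1,g)/(1+g)$ and $(g,1)/(1+g)$, and their distance is

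$$
\sqrt2\,\frac{1-g}{1+g}=\sqrt2\tanh(\theta/2\tau).
$$

For $m>2$, the votes converge to these vectors, padded with zeros, as $R\to\infty$. ∎

This completes the proof of the theorem.

### 4.3 Further Consequences

Nothing in this subsection is needed above.

**Remark 1 (A matrix statistic obeys the same bound).** Define

$$M(D)_{jk}=\sum_{x\in D}\sqrt{v(x)_j\,v(x)_k}.$$

The diagonal of $M(D)$ is $H(D)$. For policy neighbors, the double sum in (1) is the squared Euclidean distance between $M(D)$ and $M(D')$, viewed as vectors of length $m^2$. Hence $S_2(M,P)\le\sqrt2\tanh(r_d(G)/2\tau)$. All entries of $M$ can therefore be released at the privacy budget and per-entry noise level that `BF-Soft` uses for $H$ alone.

**Remark 2 (Equality requires two candidates).** Suppose $m\ge3$, $r_d(G)>0$, and some edge attains the bound of Corollary 4.2. Equality in the first step of (1) forces $\alpha_j\alpha_k=\beta_j\beta_k$ whenever $j\ne k$. All coordinates are positive, so for distinct $i,j,k$,

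$$
p_i=\frac{(\alpha_i\alpha_j)(\alpha_i\alpha_k)}{\alpha_j\alpha_k}
=\frac{(\beta_i\beta_j)(\beta_i\beta_k)}{\beta_j\beta_k}=q_i.
$$

Thus $p=q$, although the bound is positive. This contradiction shows that the limit in Proposition 4.3 cannot be avoided.

**Remark 3 (Recovering total variation).** Cauchy–Schwarz and (1) give

$$
\|p-q\|_1
\le\|\alpha-\beta\|_2\,\|\alpha+\beta\|_2
=2\sqrt{1-\langle\alpha,\beta\rangle^2}
\le2\tanh h.
$$

If the log-ratios lie in an interval of length $s$, absorb its midpoint into $\kappa$ and take $h=s/4$. This recovers the inequality of [5, Lemma 5.4] by the known route of [2, 8], so the other uses of that lemma in [5] are also covered.

## 5 Conclusion and Future Work

The two factors in the soft-vote bound have separate geometric sources. The hyperbolic tangent bounds the sine of the angle between the square roots of two neighboring votes. The factor $\sqrt2$ turns that sine into the distance between two rank-one projections, whose diagonals are the votes themselves.

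The off-diagonal entries of these projections measure how much support two candidates share. By Remark 1, their totals are available at no additional privacy cost under the closed-form calibration. We have not tested whether they improve candidate selection.
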